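\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Priv}{\mathrm{Priv}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\ev}{\mathbf{e}}

\title{\LARGE \bf Optimal Convergence Rates of Locally Private\\ Nonconvex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private stochastic gradient methods converge more slowly on nonconvex objectives than on convex ones. We prove that this is unavoidable when there is no trusted curator. With $n$ users, dimension $d$ and local privacy level $\epsilon\le1$, the optimal expected gradient norm is $\Theta((d/\epsilon^2n)^{1/3})$ for smooth Lipschitz losses, as soon as $d$ is at least logarithmic in $n$. If only the averaged objective is smooth and $d$ is at least of order $\log^2n$, the optimal rate is $(d/\epsilon^2n)^{1/4}$ up to a logarithmic factor, and private SGD attains it. The lower bounds hold for all fully interactive protocols, with unlimited computation and complete access of each user to its own loss function. They follow from one bound on the information that a protocol must reveal. The same bound gives the communication complexity of the problem, shows that the exponent $2/3$ known for central privacy cannot be improved by adding Gaussian noise to arbitrary adaptively chosen sums, and yields the optimal stochastic oracle complexities in polylogarithmic dimension.
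\end{abstract}

\section{Introduction}

Models trained on sensitive records are usually protected by differential privacy (DP \cite{dmns}), and the usual training method is DP-SGD \cite{abadi}, which clips each gradient and perturbs it with Gaussian noise. If every step uses one fresh record, the owner of that record can add the noise, and nobody has to be trusted with the raw data. This is the local model of privacy \cite{klnrs,djw}. For mean estimation and convex risk minimization its cost is understood. The optimal error is of order $(d/\epsilon^2n)^{1/2}$; see \cite{djw,dr,acmt}.

For nonconvex objectives the goal is a point with a small gradient, and most of the literature concerns upper bounds. Mukherjee and Liu \cite{ml,ml2} study almost sure convergence of DP-SGD and its momentum variants, and \cite{ml} asks how the rate depends on the privacy mechanism. Variance reduction improves on DP-SGD when the individual losses are smooth. With a trusted curator it gives the rate $\tilde O((\sqrt d/\epsilon n)^{2/3})$ for empirical objectives \cite{arora,tran}. This remains the benchmark in recent work \cite{xu}, although an exponential-time method does better in low dimension \cite{luw}. Algorithms without a trusted curator are studied in \cite{lgr}. The lower bound of \cite{arora}, in contrast, comes from a convex problem. That paper also argues informally, from the oracle lower bound of \cite{arjevani}, that methods which privatize gradients should not beat the exponent $2/3$.

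Oracle lower bounds do not determine the cost of privacy. A user knows its whole loss function and may report anything about it, such as a noisy global minimizer. This freedom matters: without privacy, a covering argument shows that $n$ whole loss functions suffice for gradient norm $\tilde O(\sqrt{d/n})$, which in low dimension is far below the oracle rates $n^{-1/3}$ and $n^{-1/4}$ of \cite{arjevani}.

This paper determines the rate in the local model with no restriction on the protocol. Theorem~\ref{thm:main} states that reaching gradient norm $\gamma$ requires revealing $\Omega(d/\gamma^3)$ nats about the records if the losses are smooth, and $\tilde\Omega(d/\gamma^4)$ nats if only their mean is smooth. Standard methods match both bounds. To our knowledge, these are the first matching bounds for general smooth nonconvex objectives under local privacy. The optimal rate of arbitrary algorithms with a trusted curator is not settled here.

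The hard objective has a hidden valley through a long sequence of random locations. At each location a weak signal points to the next one. Hidden paths are a classical tool in lower bounds for local search and stationary points \cite{aldous,hy,bm}, and pointer chasing was used for local privacy in \cite{jmnr}. We also use the product structure of transcripts and direct sum arguments from information complexity \cite{bjks,shamir,bgmnw}. The new ingredients are a valley whose pointers all reuse the same few coordinates, and an argument that charges the full price of every pointer in a single run of the protocol.

\section{Preliminaries and Assumptions}

Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\textbf{Problem statement:} A loss $f(\xv;\xi)$, $\xv\in\Rb^d$, is known to everyone. User $i\le n$ holds a record $\xi_i$, and the records are independent with an unknown law $P$. The objective is $f(\xv)=\Eb_Pf(\xv;\xi)$. We seek a point $\hat\xv$ for which $\|\nabla f(\hat\xv)\|$ is small.

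\begin{assumption}[Objective]\label{as:obj}
The gradient $\nabla f$ is $1$-Lipschitz, and $f(0)-\inf f\le1$.
\end{assumption}

\begin{assumption}[Losses]\label{as:loss}
For every $\xi$, the gradient $\nabla f(\cdot;\xi)$ has norm at most $1$ and is $H$-Lipschitz, where $H\in[1,\infty]$.
\end{assumption}

\begin{remark}
The case $H=1$ is the setting of \cite{arora,luw} with normalized constants. For $H=\infty$ smoothness is required only of the objective, as in \cite{ml}.
\end{remark}

\begin{definition}[Protocol]
A protocol starts with a public random string and runs for an arbitrary finite number $T$ of rounds. In each round, the transcript so far determines a user. That user publishes a message whose law depends only on its record and on the transcript. Users may speak many times. We write $\Pi^t$ for the transcript after $t$ rounds, including the public string, and $\Pi=\Pi^T$. The output $\hat\xv$ is a function of $\Pi$. The protocol has \emph{accuracy} $\gamma$ if $\Eb\|\nabla f(\hat\xv)\|\le\gamma$ for every $P$ for which Assumption~\ref{as:obj} holds.
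\end{definition}

Private coins kept between rounds are covered, by averaging over their conditional law given the record and the transcript.

\begin{definition}[Local Differential Privacy]
A protocol is $\epsilon$-locally private if replacing one record changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.
\end{definition}

\begin{definition}[Information Cost]
The information cost of a protocol is
\begin{equation}
\Ic=\sup_P\sum_{i=1}^nI(\xi_i;\Pi),
\end{equation}
where $I$ denotes mutual information.
\end{definition}

\begin{remark}\label{rem:kl}
Suppose that replacing one record changes the law of $\Pi$ by at most $B$ in Kullback--Leibler divergence. By independence and convexity,
\[
I(\xi_i;\Pi)\le I\big(\xi_i;\Pi\mid(\xi_j)_{j\ne i}\big)\le B,
\]
so $\Ic\le nB$. An $\epsilon$-locally private protocol has $B\le\min(\epsilon,\epsilon^2)$, and $\rho$-concentrated privacy gives $B\le\rho$ \cite{bs}.
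\end{remark}

\section{Background and Lemmas on Transcripts}

We use four standard facts. They follow, in order, from the chain rule, Pinsker's inequality, the Donsker--Varadhan formula and data processing.

\begin{proposition}\label{prop:info}
\begin{enumerate}
\item If $X_1,\dots,X_N$ are independent, then $\sum_jI(X_j;Y)\le I(X_1,\dots,X_N;Y)$.
\item If $0\le R\le4$, then $\mathrm{Var}(\Eb[R(X)|Y])\le8I(X;Y)$.
\item If $\Eb e^{\langle\theta,\Phi(X)\rangle}\le e^{6\|\theta\|^2}$ for all $\theta$, then $\Eb\|\Eb[\Phi(X)|Y]\|^2\le24I(X;Y)$.
\item For every event $S$, $\Pb(S)\log\frac1{\Qb(S)}\le\KL(\Pb\|\Qb)+\log2$.
\end{enumerate}
\end{proposition}

In this section the record space is finite. For a stopping time $\tau\le T$ of the transcript, $[P]^\tau$ denotes the law of $\Pi^\tau$ when the records have law $P$, and $[P]=[P]^T$. The next lemma is a form of the rectangle property of protocols \cite{bjks}.

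\begin{lemma}\label{lem:product}
Let $P$ and $Q$ be laws of a record with density ratio $R=dQ/dP\in[\frac18,4]$, and put $y_i^t=\Eb_P[R(\xi_i)|\Pi^t]$. Then $d[Q]^\tau/d[P]^\tau=\prod_iy_i^\tau$, and only the speaker's factor changes in each round. Moreover,
\begin{equation}\label{eq:klvar}
\KL([P]^\tau\|[Q]^\tau)\le8\sum_i\Eb_P(y_i^\tau-1)^2.
\end{equation}
\end{lemma}

\begin{proof}
Group the messages by speaker. Given the records, a partial transcript $\pi$ has density $\prod_iq_i(\pi,\xi_i)$ with respect to a measure that does not depend on the records. The likelihood ratio is therefore $\prod_i\Eb_P[Rq_i]/\Eb_P[q_i]$, and its $i$th factor is $y_i^t$ by Bayes' rule. For \eqref{eq:klvar}, use $\Eb_Py_i^\tau=1$ and the inequality $-\log y\le1-y+8(y-1)^2$ for $y\ge\frac18$.
\end{proof}

Our records will consist of independent components, called \emph{sites}. Write $X_{i,\sigma}$ for site $\sigma$ of record $i$. The following lemma changes the laws of many sites in succession. Each change is charged to the law \emph{two} steps earlier. This will matter when each site discloses the location of the next one.

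\begin{lemma}\label{lem:chain}
Let $P_0$ be a product law over the sites, and let $\sigma_1,\dots,\sigma_K$ be distinct sites. Let $P_1,\dots,P_K$ be laws such that $R_l=dP_l/dP_{l-1}$ depends only on site $\sigma_l$ and lies in $[\frac18,4]$. Define
\begin{align*}
I_1&=\textstyle\sum_iI_{P_0}(X_{i,\sigma_1};\Pi),\\
I_l&=\textstyle\sum_iI_{P_{l-2}}\big(X_{i,\sigma_l};(X_{i,\sigma_{l-1}},\Pi)\big),\quad l\ge2.
\end{align*}
Then, for every set $S$ of transcripts,
\begin{equation}
[P_K](S)\le[P_0](S)+CK\sum_{l=1}^K\sqrt{I_l}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L_l^t=d[P_l]^t/d[P_{l-1}]^t$. Let $\tau$ be the first time at which some $L_l^t$ exceeds $2$, or $T$ if there is no such time. By Lemma~\ref{lem:product}, one round multiplies $L_l^t$ by at most $32$. Hence $L_l^\tau\le64$ for all $l$. We claim that
\begin{equation}\label{eq:onestep}
\KL([P_{l-1}]^\tau\|[P_l]^\tau)\le CI_l.
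\end{equation}
For $l=1$ this follows from \eqref{eq:klvar} and Proposition~\ref{prop:info}(2). For $l\ge2$, abbreviate $\Eb'=\Eb_{P_{l-2}}$ and set
\[
U_i=\Eb'[R_l(\xi_i)-1\mid X_{i,\sigma_{l-1}},\Pi].
\]
Since $\Eb'R_l=1$, Proposition~\ref{prop:info}(2) gives $\sum_i\Eb'U_i^2\le8I_l$. By Bayes' rule, $y_i=\Eb_{P_{l-1}}[R_l(\xi_i)|\Pi^\tau]$ satisfies
\[
|y_i-1|=\frac{|\Eb'[R_{l-1}(\xi_i)U_i|\Pi^\tau]|}{\Eb'[R_{l-1}(\xi_i)|\Pi^\tau]}
\le32\,\Eb'\big[|U_i|\,\big|\,\Pi^\tau\big].
\]
As $L_{l-1}^\tau\le64$, we obtain $\Eb_{P_{l-1}}(y_i-1)^2\le C\,\Eb'U_i^2$. Now \eqref{eq:klvar} proves \eqref{eq:onestep}.

Let $\delta$ be the sum over $l$ of the total variation distances between $[P_{l-1}]^\tau$ and $[P_l]^\tau$. Pinsker's inequality gives $\delta\le C\sum_l\sqrt{I_l}$. The event $E_l=\{L_l^\tau>2\}$ is at least twice as likely under $P_l$ as under $P_{l-1}$. Thus $[P_l](E_l)\le2\delta$ and $[P_0](E_l)\le3\delta$. Outside $E=\bigcup_lE_l$ we have $\tau=T$, so the event $S\cup E$ is determined by $\Pi^\tau$. Therefore
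\[
[P_K](S)\le[P_0](S\cup E)+\delta\le[P_0](S)+(3K+1)\delta.
\]
\end{proof}

\section{Convergence Rate Analysis with Privacy Guarantees}\label{sec:upper}

The upper bounds use known methods. We include short proofs to obtain the exact dependence on the parameters.

A \emph{randomizer with variance factor} $\nu\ge1$ maps each $\gv$ with $\|\gv\|\le q$ to a random vector $\Priv_q(\gv)$ with mean $\gv$ and $\Eb\|\Priv_q(\gv)-\gv\|^2\le\nu q^2$. The Gaussian randomizer of DP-SGD adds noise $\mathcal N(0,q^2\sigma_{DP}^2I)$. It has $\nu=d\sigma_{DP}^2$, and $B=2/\sigma_{DP}^2$ in Remark~\ref{rem:kl}.

For $\epsilon$-local privacy we use a variant of the mechanism of \cite{djw}. Draw a public uniform unit vector $u$. The user sends a bit $b\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\,q^{-1}\|\gv\|\,\mathrm{sign}\langle u,\gv\rangle$, which is $\epsilon$-private. The vector $qbu/(\tanh(\epsilon/2)\Eb|u_1|)$ has mean $\gv$, and $\Eb|u_1|\ge(3d)^{-1/2}$. For $\epsilon>1$, average $\lceil\epsilon\rceil$ independent copies with parameter $\epsilon/\lceil\epsilon\rceil$. For $0<\epsilon\le d$ this gives
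\begin{equation}\label{eq:nu}
\nu\le Cd/\min(\epsilon,\epsilon^2).
\end{equation}
Both methods below call the randomizer once per record.

\subsection{Stochastic Gradient Descent}

Starting from $\xv_1=0$, DP-SGD iterates
\begin{equation}
\xv_{t+1}=\xv_t-\alpha\,\Priv_1(\nabla f(\xv_t;\xi_t)).
\end{equation}
Clipping at $q=1$ has no effect under Assumption~\ref{as:loss}. Here and in the next subsection, $\hat\xv$ is uniform among $\xv_1,\dots,\xv_n$.

\begin{theorem}[Rate of DP-SGD]\label{thm:sgd}
If Assumptions \ref{as:obj} and \ref{as:loss} hold and $\alpha=(\nu n)^{-1/2}$, then $\Eb\|\nabla f(\hat\xv)\|\le\sqrt2\,(\nu/n)^{1/4}$.
\end{theorem}

\begin{proof}
Smoothness gives
\[
\Eb f(\xv_{t+1})\le\Eb f(\xv_t)-\alpha\Eb\|\nabla f(\xv_t)\|^2+\alpha^2\nu.
\]
Summing over $t$ yields $\Eb\|\nabla f(\hat\xv)\|^2\le1/(\alpha n)+\alpha\nu$.
\end{proof}

\subsection{Variance-Reduced Momentum}

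We use a normalized form of the recursive momentum of \cite{storm}; see also \cite{spider,tran}. With $\xv_0=\xv_1=\mv_0=0$, let
\begin{align}
\gv_t&=\nabla f(\xv_t;\xi_t)-(1-\beta)\nabla f(\xv_{t-1};\xi_t),\nonumber\\
\mv_t&=(1-\beta)\mv_{t-1}+\Priv_{2\beta}(\gv_t),\\
\xv_{t+1}&=\xv_t-\alpha\,\mv_t/\|\mv_t\|,\nonumber
\end{align}
where $\alpha=\beta/H$ and $0/0=0$.

\begin{theorem}[Rate with Momentum]\label{thm:mom}
Let Assumptions \ref{as:obj} and \ref{as:loss} hold with $H\nu\le n$, and let $\beta=(H^2/\nu n^2)^{1/3}$. Then $\Eb\|\nabla f(\hat\xv)\|\le8(H\nu/n)^{1/3}$.
\end{theorem}

\begin{proof}
We have $\|\gv_t\|\le\beta+H\alpha=2\beta$, so the randomizer applies. Put $\ev_t=\mv_t-\nabla f(\xv_t)$. Then $\ev_t-(1-\beta)\ev_{t-1}$ is a martingale difference with second moment at most $8\nu\beta^2$. Hence $\Eb\|\ev_t\|\le(1-\beta)^t+\sqrt{8\nu\beta/(2-\beta)}$. If $\beta>\frac18$, the asserted bound exceeds $1$ and there is nothing to prove. Otherwise, the last square root is at most $2.1\sqrt{\nu\beta}$. Smoothness gives
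\[
f(\xv_{t+1})\le f(\xv_t)-\alpha\|\nabla f(\xv_t)\|+2\alpha\|\ev_t\|+\alpha^2/2.
\]
Summing, we get $\Eb\|\nabla f(\hat\xv)\|\le3H/(\beta n)+5\sqrt{\nu\beta}$, which is the claim.
\end{proof}

\section{Lower Bound Analysis}

We now show that no protocol improves on these rates.

\begin{theorem}[Information Cost of Stationarity]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $0<\gamma\le c$, $H\in[1,\infty]$ and $\bar H=\min(H,1/\gamma)$, and suppose that $d\ge C\log(1/\gamma)\log(2\bar H)$. Then there is a loss on $\Rb^d$ satisfying Assumption~\ref{as:loss} for which every protocol with accuracy $\gamma$, and any number of users, has
\begin{equation}\label{eq:main}
\Ic\ge\frac{c\,d\,\bar H}{\gamma^3\log(2\bar H)}.
\end{equation}
\end{theorem}

We first construct a function of polylogarithmically many variables. The hard loss will be an average of copies of it.

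\subsection{A Hidden Valley}

Let $a>0$ be smaller than a suitable absolute constant, and let $h\ge0$ be an integer with $2^h\le1/a$. Put $m=\lceil300\log(1/a)\rceil$. We may assume that $65am\le\frac12$.

By Hoeffding's inequality and greedy selection, there is a set $V\subset\{\pm1\}^m$ of size $N\ge e^{m/8}$ whose distinct elements have inner product at most $m/2$. The unit vectors $\bar v=v/\sqrt m$, $v\in V$, are at mutual distance at least $1$.

\textbf{Nodes and their widths.} The valley passes through nodes $1,\dots,k$. Node $j$ carries a codeword $v_j\in V$, and $v_1$ is public. Narrow nodes take up little length, but only wide nodes can be deep in a smooth function. We therefore interleave $h+1$ widths. For $H=1$ only the case $h=0$ is needed, in which all widths equal $1$.

Define words over $\{0,\dots,h\}$ by $W_h=(h)$ and, for $\ell<h$,
\[
W_\ell=(\ell)\,W_{\ell+1}\,(\ell)\,W_{\ell+1}\,(\ell)\,W_{\ell+1}\,(\ell)\,W_{\ell+1}\,(\ell).
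\]
Concatenate $\lfloor1/(a2^h)\rfloor$ copies of $W_0$ and call the letters $\ell_1,\dots,\ell_k$. Node $j$ has \emph{level} $\ell_j$ and \emph{width} $r_j=2^{-\ell_j}\ge a$. Consecutive levels differ by at most one, and $\ell_1=\ell_k=0$. The length of $W_0$ lies between $4^h$ and $3\cdot4^h$, so
\begin{equation}\label{eq:k}
2^h/(2a)\le k\le3\cdot2^h/a\le3/a^2.
\end{equation}
The widths in one copy of $W_\ell$ add up to at most
\begin{equation}\label{eq:width}
\textstyle5\sum_{i=\ell}^h4^{i-\ell}2^{-i}\le10\cdot2^h4^{-\ell}.
\end{equation}
For $j<k$, the \emph{parent} $\pi(j)$ is the first index after $j$ whose level is at most $\ell_j$. Its level is $\ell_j$ or $\ell_j-1$.

\textbf{Variables.} There is a scalar variable $s$ and, for each level, two registers in $\Rb^m$. The total dimension is $d_0=1+2(h+1)m$. Successive nodes of one level use the two registers of that level alternately. Let $y_j$ denote the register of node $j$ divided by $r_j$.

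Put $s_0=0$ and $s_j=s_{j-1}+3r_j$. \emph{Stage} $j$ is the interval $[s_{j-1},s_j]$. The nodes \emph{present} in stage $j$ are $j$ itself and all $i<j$ with $\pi(i)\ge j$. The latter have strictly increasing levels, and the last of them is $j-1$. If one of them has level $\ell_j$, it is the previous node of that level. Consequently, at most $h+2$ nodes are present, they use distinct registers, and node $j$ has at most two children.

\textbf{Depths.} Fix a smooth function $\Lambda$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Lambda'>0$ on $(0,1)$. For $1\le j\le k$, with $\theta_j=(s-s_{j-1})/r_j$, let
\[
\lambda_j(s)=\Lambda(\theta_j-1),\qquad\mu_j(s)=\Lambda(\theta_j)-\Lambda(\theta_j-2).
\]
The function $\lambda_j$ rises from $0$ to $1$ in the middle third of stage $j$. The function $\mu_j$ equals $1$ there and vanishes outside stage $j$. Set $\lambda_0=1$ and $\lambda_{k+1}(s)=\Lambda(s-s_k)$, and define
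\begin{align*}
A_j(s)&=2a\textstyle\int_0^s(\lambda_j-\lambda_{j+1}),&&0\le j\le k,\\
B_j&=A_j+\lambda_j\textstyle\sum_{i:\pi(i)=j}B_i,&&1\le j\le k,\\
D_j&=(1-\lambda_{\pi(j)})B_j,&&1\le j<k,
\end{align*}
together with $D_0=A_0$ and $D_k=B_k$. In words, node $j$ gains depth $A_j$, takes over the depth of its children, and later hands all of it to its parent. The transfers cancel, so $\sum_jD_j=\sum_jA_j$ and
\begin{equation}\label{eq:total}
\textstyle\sum_{j=0}^kD_j'(s)=2a\quad\text{for }s\le s_k.
\end{equation}

\textbf{The function.} For $y\in\Rb^m$ and a unit vector $u$, let
\begin{gather*}
\phi(y)=\Lambda(2-8\|y\|),\qquad\tilde\phi(y)=\phi(y/2),\\
\chi(y)=\Lambda(4-\|y\|),\qquad\Gamma(y)=\textstyle\int_0^{\|y\|}\Lambda(t-2)\,dt,\\
\psi(y,u)=\chi(y)\big(25-\|y-u\|^2\big)\in[0,25].
\end{gather*}
Note that $\tilde\phi=1$ wherever $\phi>0$. At each $y$, at most one of the values $\tilde\phi(y-\bar v)$, $v\in V$, is nonzero. Abbreviate $\phi_j=\phi(y_j-\bar v_j)$, $\tilde\phi_j=\tilde\phi(y_j-\bar v_j)$ and $\psi_j=\psi(y_j,\bar v_j)$, with the conventions $\phi_0=\tilde\phi_0=1$ and $\psi_0=0$. Let $\kappa=1/(200\sup\Lambda')$. The valley is
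\begin{equation}\label{eq:G}
\begin{split}
G={}&as+a\sum_xr_x\Gamma(x/r_x)-\sum_{j=0}^kD_j\phi_j\\
&-\kappa a\sum_{j=1}^kr_j\mu_j\big(\tilde\phi_{j-1}\psi_j+\tilde\phi_j\psi_{j-1}\big),
\end{split}
\end{equation}
where $x$ ranges over the registers and $r_x$ is the width of the level of $x$. Away from the valley, $G$ increases with $s$. Along it, $G$ decreases. The last sum joins consecutive nodes in both directions.

\begin{lemma}\label{lem:valley}
There is an absolute constant $\eta>0$ such that $\|\nabla G\|\le\eta a$ implies $\|y_k-\bar v_k\|<\frac14$.
\end{lemma}

\begin{proof}
Suppose that $\|\nabla G\|\le\eta a$, where $\eta\le\kappa/8<\frac14$. For $s\le0$ we have $\partial_sG=-a$, which is excluded. For $s\ge s_k$ we have $\partial_sG=a-2a(1-\lambda_{k+1})\phi_k$. This forces $\phi_k>0$, which is the conclusion. It remains to exclude each stage $j$.

Let $i\in\{j-1,j\}$ with $i\ge1$ and $y_i\ne\bar v_i$. Differentiate $G$ in the register of node $i$, in the direction of $y_i-\bar v_i$. Every term of \eqref{eq:G} has a nonnegative derivative. Indeed, $\phi_i$, $\tilde\phi_i$ and $\psi_i$ do not increase in this direction and $\Gamma$ does not decrease, because $\langle y,y-u\rangle\ge0$ when $\|y\|\ge1=\|u\|$. So each term separately has derivative at most $\eta a$. If $\|y_i\|\ge3$, the $\Gamma$ term has derivative at least $a/2$. Hence $\|y_i\|<3$, and $\chi=1$ near $y_i$.

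\textbf{Outer thirds.} Take $i=j-1$ in the first third of the stage and $i=j$ in the last third. Only the depth $D_i$ varies there, and $D_i'=2a$. By the choice of $\kappa$,
\[
|\partial_sG-a(1-2\phi_i)|\le a/4.
\]
Thus $\phi_i\in[\frac14,\frac34]$, which is impossible for $i=0$. For $i\ge1$ it gives $\|\nabla\phi(y_i-\bar v_i)\|\ge c$. Also $D_i\ge A_i\ge2ar_i\int_0^1\Lambda$. The term $-D_i\phi_i$ therefore has derivative at least $ca$. This is a contradiction for small $\eta$.

\textbf{Middle third.} Here $\mu_j=1$. Write $\{i,i'\}=\{j-1,j\}$, and suppose that $i\ge1$ and $\phi_{i'}>0$. Then $\tilde\phi_{i'}=1$, and the term containing $\psi_i$ has derivative
\[
2\kappa a(r_j/r_i)\|y_i-\bar v_i\|\ge\kappa a\|y_i-\bar v_i\|.
\]
Hence $\|y_i-\bar v_i\|\le\frac18$ and $\phi_i=1$. Applying this in both directions shows that $\phi_{j-1}$ and $\phi_j$ are both $0$ or both $1$. Every $l\notin\{j-1,j\}$ has $D_l'\le0$ in this stage. If both values are $0$, then $\partial_sG=a-\sum_lD_l'\phi_l\ge a$. If both are $1$, then \eqref{eq:total} gives
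\[
\partial_sG=-a+\textstyle\sum_lD_l'(1-\phi_l)\le-a.
\]
Both cases are excluded.
\end{proof}

\subsection{Hiding the Valley in the Records}

A record $z$ has one site for each pair $(j,v)$ with $1\le j\le k$ and $v\in V$. A site contains a sign $b$ and two vectors $w^+,w^-\in\{\pm1\}^m$. Define
\[
\Psi(y;b,w)=2\chi(y)\big(ab(24-\|y\|^2)+\langle y,w\rangle/\sqrt m\big).
\]
The contribution of site $(j,v)$ is
\begin{align*}
g_{j,v}={}&2bD_j\,\phi(y_j-\bar v)\\
&+\kappa r_{j+1}\mu_{j+1}\,\tilde\phi(y_j-\bar v)\,\Psi(y_{j+1};b,w^+)\\
&+\kappa r_j\mu_j\,\tilde\phi(y_j-\bar v)\,\Psi(y_{j-1};b,w^-).
\end{align*}
The second line is omitted for $j=k$, and the third for $j=1$. The loss of the record $z$ is
\begin{equation}\label{eq:g}
\begin{split}
g(\cdot;z)={}&as-A_0+a\sum_xr_x\Gamma(x/r_x)\\
&-\kappa a\mu_1\psi_1-\sum_{j,v}g_{j,v}.
\end{split}
\end{equation}
This formula does not involve $v_2,\dots,v_k$.

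A site is \emph{blank} if it is uniformly distributed. It is \emph{planted}, with forward and backward pointers $p^+,p^-\in[-65,65]^m$, if its density with respect to the uniform law is
\begin{equation}\label{eq:plant}
(1+\tfrac b2)\,(1+a\langle p^+,w^+\rangle)\,(1+a\langle p^-,w^-\rangle).
\end{equation}
This density lies in $[\frac18,4]$. Under it, $\Eb b=\frac12$ and $\Eb w^\pm=ap^\pm$. A \emph{world} is a product law in which each site is blank or planted. In the \emph{genuine world} of $v_1,\dots,v_k$, the planted sites are exactly the $(j,v_j)$, with pointers $p^\pm=v_{j\pm1}$, where $v_0=v_{k+1}=0$. Since $\psi(y,u)=\chi(y)(24-\|y\|^2+2\langle y,u\rangle)$, the genuine world has $\Eb g=G$.

\begin{lemma}\label{lem:regular}
There is an absolute constant $C_0$ such that every record satisfies $\|\nabla g\|\le C_0$, $\|\nabla^2g\|\le C_02^h$ and $g(0;z)-\inf g(\cdot;z)\le C_0$. In every world, $\|\nabla^2\Eb g\|\le C_0$.
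\end{lemma}

\begin{proof}
For $j\ge1$ we have $0\le A_j\le12ar_j$, and $B_j$ is at most the sum of the $A_i$ over $j$ and its descendants. All nodes between a descendant of $j$ and $j$ have level at least $\ell_j$. If $\ell_j\ge1$, they therefore lie in one copy of $W_{\ell_j}$. If $\ell_j=0$, we use that all $k$ widths add up to at most $10/a$. In both cases, \eqref{eq:width} and $a2^h\le1$ give $0\le D_j\le B_j\le120r_j^2$.

The depth $D_j$ varies only in stages $j$, $j+1$ and $\pi(j)$, where stage $k+1$ means $[s_k,s_k+1]$. These have length comparable to $r_j$, and the children of $j$ have width comparable to $r_j$. Since $a\le r_j$, differentiating the definitions gives $|D_j'|\le Cr_j$ and $|D_j''|\le C$.

The functions $\phi$, $\tilde\phi$ and $\Gamma$ have gradients and Hessians bounded independently of $m$. So the first line of $g_{j,v}$ has gradient at most $Cr_j$ and Hessian at most $C$. At a given point, only present nodes contribute, with one codeword each. Their widths add up to at most $3$. All but at most three of them have constant depth during the stage, and these act on distinct registers, so their joint Hessian is block diagonal. The sum of all first lines thus has bounded value, gradient and Hessian.

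At most two of the other lines contribute at any point. The function $\Psi$ and its first two derivatives are bounded, so these lines have bounded value and gradient, and Hessian at most $C/r_j\le C2^h$. In any world, $\Eb\Psi$ and its first two derivatives are at most $Ca$. The Hessian of their mean is then at most $Ca/r_j\le C$.

The $\Gamma$ terms are nonnegative. Their sum has gradient at most $a\sqrt{2h+2}\le C$ and a bounded block diagonal Hessian. The remaining terms of \eqref{eq:g} are bounded below and have bounded first and second derivatives. Finally, $g(0;z)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $a=5C_0\gamma/\eta$ and $h=\lfloor\log_2\min(H,1/a)\rfloor$. The hypothesis on $d$ ensures that $M=\lfloor d/d_0\rfloor\ge1$. Split $\xv$ into blocks $\xv^1,\dots,\xv^M\in\Rb^{d_0}$ and ignore any remaining coordinates. For $\xi=(z^1,\dots,z^M)$ let
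\begin{equation}\label{eq:loss}
f(\xv;\xi)=\frac1{C_0M}\sum_{e=1}^Mg(\sqrt M\,\xv^e;z^e).
\end{equation}
By Lemma~\ref{lem:regular}, Assumption~\ref{as:loss} holds, and Assumption~\ref{as:obj} holds whenever $P$ is a product of $M$ worlds. We prove that every protocol with accuracy $\gamma$ satisfies
\begin{equation}\label{eq:goal}
\Ic>c_0Mkm/a^2
\end{equation}
for a small absolute constant $c_0\le1$. Since $Mm\ge d/(6(h+1))$, this and \eqref{eq:k} imply \eqref{eq:main}. Suppose that \eqref{eq:goal} fails.

\textbf{Step 1: A prior on worlds.} Let $v_2,\dots,v_k$ be independent and uniform in $V$. For $1\le j<k$ and $j\le l\le k$, let $P_{j,l}$ be obtained from the genuine world by two changes. The forward pointer of $(j,v_j)$ is replaced by an independent uniform point of $[-65,65]^m$, and the sites $(i,v_i)$ with $i>l$ are made blank.

Choose the worlds of the $M$ blocks independently. Each is a random genuine world with probability $\frac12$, and otherwise a random $P_{j,l}$ with a uniformly chosen pair $(j,l)$. The second alternative serves only to control the information in the worlds $P_{j,l}$.

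Select a block $e$ uniformly at random. From now on we condition on the kind of world in block $e$, and average over its random parameters, over $e$ and over the other worlds. Sites refer to block $e$. Mutual information is always computed with $e$ and all worlds fixed. Put $J=\sum_iI(z_i^e;\Pi)$. Proposition~\ref{prop:info}(1) gives $\Eb J\le\Ic/M$. There are at most $k^2$ pairs $(j,l)$, so
\begin{align}
\Eb[J\mid\text{genuine}]&\le2c_0km/a^2,\label{eq:Jgen}\\
\Eb[J\mid P_{j,l}]&\le2k^3m/a^2.\label{eq:Jaux}
\end{align}
Let $S$ be the event that the point $\sqrt M\hat\xv^e$ satisfies $\|y_k-\bar v_k\|<\frac14$. A given output satisfies this for at most one value of $v_k$.

\textbf{Step 2: One broken pointer hides the last node.} We claim that, for each $j<k$,
\begin{equation}\label{eq:broken}
\Pb(S\mid P_{j,k})\le e^{-m/32}.
\end{equation}
Fix all random parameters and apply Lemma~\ref{lem:chain} to $P_{j,j},\dots,P_{j,k}$. The sites that change are $\sigma_l=(j+l,v_{j+l})$ for $1\le l\le k-j$. Then average over the parameters.

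The world $P_{j,j}$ is independent of $v_{j+1},\dots,v_k$. Hence $\Pb(S\mid P_{j,j})\le1/N$, and Proposition~\ref{prop:info}(1) gives $\Eb I_1\le\Eb[J\mid P_{j,j}]/N$. For $l\ge2$, the codeword $v_{j+l}$ is independent of the pair consisting of $P_{j,j+l-2}$ and $\sigma_{l-1}$. Writing $X_i'=X_{i,\sigma_{l-1}}$, independence of the sites gives
\begin{align*}
\sum_{v\in V}I\big(X_{i,(j+l,v)};(X_i',\Pi)\big)
&\le I\big((X_{i,(j+l,v)})_v;\Pi\mid X_i'\big)\\
&\le I(z_i^e;\Pi).
\end{align*}
By \eqref{eq:Jaux}, $\Eb I_l\le2k^3m/(a^2N)$ for every $l$. Lemma~\ref{lem:chain} and \eqref{eq:k} now yield
\[
\Pb(S\mid P_{j,k})\le\frac1N+\frac{Ck^{7/2}\sqrt m}{a\sqrt N}\le Ca^{-8}\sqrt m\,e^{-m/16}.
\]
Since $e^{-m/32}\le a^9$, this proves \eqref{eq:broken} for small $a$.

\textbf{Step 3: A blurred pointer also hides it.} Let $\zeta$ be uniform in $[-64,64]^m$. Let $Q_j$ be the genuine world with the forward pointer of $(j,v_j)$ replaced by $v_{j+1}+\zeta$. Given the codewords, the density of this pointer is at most $(65/64)^m\le e^{m/64}$ times the uniform density on $[-65,65]^m$. By \eqref{eq:broken},
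\begin{equation}\label{eq:blurred}
\Pb(S\mid Q_j)\le e^{-m/64}.
\end{equation}

\textbf{Step 4: Some pointer can be blurred cheaply.} Fix a genuine world $P$. By \eqref{eq:plant},
\[
\frac{dQ_j}{dP}=1+a\langle\zeta,\Phi\rangle\in[\tfrac13,3],\qquad
\Phi=\frac{w^+}{1+a\langle v_{j+1},w^+\rangle},
\]
where $w^+$ belongs to site $(j,v_j)$. We have $\Eb_P\Phi=0$ and $|\langle\theta,\Phi\rangle|\le2|\langle\theta,w^+\rangle|$, and the density of $w^+$ is at most $\frac32$. The inequality $e^t\le1+t+2(\cosh t-1)$ therefore gives
\[
\Eb_Pe^{\langle\theta,\Phi\rangle}\le1+3(e^{2\|\theta\|^2}-1)\le e^{6\|\theta\|^2}.
\]
The vector $\zeta$ is centered, and its covariance is a constant multiple of the identity. By \eqref{eq:klvar} and Proposition~\ref{prop:info}(3),
\begin{align*}
\Eb_\zeta\KL([P]\|[Q_j])&\le Ca^2\sum_i\Eb_P\|\Eb_P[\Phi(\xi_i)|\Pi]\|^2\\
&\le Ca^2\sum_iI_P(X_{i,(j,v_j)};\Pi).
\end{align*}
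The right side is evaluated in the same world for every $j$. Its sum over $j$ is thus at most $Ca^2J$, by Proposition~\ref{prop:info}(1). By \eqref{eq:Jgen}, some $j<k$ satisfies
\begin{equation}\label{eq:cheap}
\Eb\,\KL([P]\|[Q_j])\le Cc_0m.
\end{equation}

\textbf{Step 5: Conclusion.} Apply Proposition~\ref{prop:info}(4) to the joint laws of the transcript and all random parameters under $P$ and under $Q_j$. From \eqref{eq:blurred} and \eqref{eq:cheap},
\[
\Pb(S\mid\text{genuine})\le\frac{64(Cc_0m+\log2)}m\le\frac12
\]
when $c_0$ and $a$ are small. Let $\omega\in[0,1]$ be the fraction of blocks that are genuine and in which $S$ fails. Then $\Eb\omega\ge\frac14$. By \eqref{eq:loss} and Lemma~\ref{lem:valley},
\[
\|\nabla f(\hat\xv)\|\ge(\eta a/C_0)\sqrt\omega\ge5\gamma\omega.
\]
So $\Eb\|\nabla f(\hat\xv)\|>\gamma$ for some product of worlds, contrary to the assumed accuracy.
\end{proof}

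\subsection{Consequences}

\begin{corollary}[Optimal Locally Private Rates]\label{cor:ldp}
Let $0<\epsilon\le d$ and $n_*=n\min(\epsilon,\epsilon^2)/d\ge2$. Let $\gamma_*$ be the best accuracy of an $\epsilon$-locally private protocol, in the worst case over losses satisfying Assumption~\ref{as:loss}. If $H=1$ and $d\ge C\log n_*$, then
\begin{equation}\label{eq:third}
c\,n_*^{-1/3}\le\gamma_*\le C\,n_*^{-1/3}.
\end{equation}
If $H=\infty$ and $d\ge C\log^2n_*$, then
\begin{equation}\label{eq:quarter}
c\,(n_*\log n_*)^{-1/4}\le\gamma_*\le C\,n_*^{-1/4}.
\end{equation}
\end{corollary}

\begin{proof}
The upper bounds are Theorems \ref{thm:mom} and \ref{thm:sgd} with \eqref{eq:nu}. By Remark~\ref{rem:kl}, every such protocol has $\Ic\le dn_*$. If $\gamma$ equals the stated lower bound with a small enough constant, \eqref{eq:main} requires $\Ic>dn_*$.
\end{proof}

\begin{remark}
The same proof applies to the Gaussian randomizer with $d\sigma_{DP}^2\ge1$ and $n_*=n/(d\sigma_{DP}^2)$. For $H=\infty$, the rate $(d\sigma_{DP}^2/n)^{1/4}$ of one-pass DP-SGD is thus optimal up to the logarithmic factor in \eqref{eq:quarter}, among all protocols with the same bound $B=2/\sigma_{DP}^2$.
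\end{remark}

The theorem also constrains a trusted curator. In round $t$, a \emph{Gaussian-sum algorithm} adaptively chooses vector-valued functions $\varphi_{t,i}$ of a record, of any common finite dimension, with $\|\varphi_{t,i}\|\le q_{t,i}$. It then observes $\sum_i\varphi_{t,i}(\xi_i)+\mathcal N(0,I)$. It has \emph{budget} $\rho$ if $2\sum_tq_{t,i}^2\le\rho$ for every $i$ on every run. This is the usual accounting for $\rho$-concentrated privacy \cite{bs}. The functions need not be gradients, and the number of rounds is any finite number.

\begin{corollary}[Gaussian Noise with a Curator]\label{cor:central}
The lower bounds in \eqref{eq:third} and \eqref{eq:quarter}, under the same conditions on $d$, hold for Gaussian-sum algorithms with budget $\rho$ and $n_*=n^2\rho/d\ge2$. For $H=1$ the bound reads $c\,(\sqrt d/(n\sqrt\rho))^{2/3}$.
\end{corollary}

\begin{proof}
Let each user publish $\varphi_{t,i}(\xi_i)+\mathcal N(0,I/n)$. Adding these messages simulates the algorithm. By the chain rule for divergence, this protocol has $B\le n\rho$, so $\Ic\le dn_*$.
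\end{proof}

\begin{corollary}[Communication and Oracle Calls]\label{cor:bits}
Under the hypotheses of Theorem~\ref{thm:main}, reaching accuracy $\gamma$ requires $\Omega(d\bar H/(\gamma^3\log(2\bar H)))$ bits of communication, and $O(d\bar H/\gamma^3)$ bits suffice. It also requires $\Omega(\bar H/\gamma^3)$ evaluations of sampled losses and their derivatives, even if records may be reused.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:info}(1), the information cost is at most the number of bits sent. With $\epsilon=1$, the methods of Section~\ref{sec:upper} send one bit per user.

For the last claim, consider the value and all derivatives of \eqref{eq:loss} at a given point. In each block they depend on at most $h+2$ signs $b$ and two vectors $w^\pm$, whose positions are determined by the point. One evaluation can therefore be simulated by a message of $3Mm$ bits. By \eqref{eq:goal} and \eqref{eq:k}, at least $c_0k/(3a^2)\ge c\bar H/\gamma^3$ evaluations are needed.
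\end{proof}

\begin{remark}
The oracle bounds $\gamma^{-3}$ and $\gamma^{-4}$ were proved in \cite{arjevani} in dimension polynomial in $1/\gamma$, for noise of bounded variance. Corollary~\ref{cor:bits} gives them in dimensions $O(\log(1/\gamma))$ and $O(\log^2(1/\gamma))$ respectively, with uniformly bounded stochastic gradients.
\end{remark}

\section{Conclusion}

Under local privacy, nonconvexity changes the exponent of the optimal rate from $1/2$ to $1/3$, and to $1/4$ if the individual losses are not smooth. One-pass stochastic gradient methods attain these exponents. Neither further interaction nor complete access to the losses improves them.

Three questions remain. The logarithmic factor in \eqref{eq:quarter} may be removable. Our bounds require the dimension to grow at least logarithmically in $1/\gamma$, so they do not describe the limit $n\to\infty$ in a fixed dimension. Finally, Corollary~\ref{cor:central} concerns Gaussian-sum algorithms and the population objective. Whether an arbitrary algorithm with a trusted curator can beat the exponent $2/3$ in high dimension is not decided by these results.

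\end{document}
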